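\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[Exact negative results for neural networks]{Exact negative results for approximation using ridge functions and single layer feedforward neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the errors of best approximation by sums of $n$ ridge functions with free directions can be prescribed exactly, for all $n$ at once. In the uniform norm, on any compact subset of $\R^d$ ($d\geq2$) of positive measure, every nonincreasing null sequence occurs. In $L^q$ with $1<q<\infty$, on balls, boxes, simplices and planar Jordan measurable sets, the null sequences that occur are precisely those which decrease strictly as long as they are positive. This turns the lower bound of Almira, Lopez-de-Teruel, Romero-L\'opez and Voigtlaender into an equality. We also obtain matching upper and lower bounds for networks with one hidden layer and a fixed standard activation function.
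\end{abstract}

\maketitle

\section{Introduction}

A feedforward neural network with $d$ inputs, one hidden layer of $n$ units and activation function $\sigma\in C(\R)$ computes an element of
\[
 \Sigma_n^{\sigma,d}=\bigg\{\sum_{k=1}^n c_k\,\sigma(w^k\cdot x-b_k)\colon w^k\in\R^d,\ c_k,b_k\in\R\bigg\}.
\]
For every $\sigma$, this set is contained in the set $R_n^d$ of sums of $n$ ridge functions $x\mapsto g(a\cdot x)$, where both the directions $a$ and the profiles $g$ are free. Given a compact set $K\subset\R^d$ and $X=C(K)$ or $X=L^q(K)$, $1\le q<\infty$, we write $E(f,A)_X$ for the distance in $X$ from $f$ to $A\cap X$.

If $\sigma$ is not a polynomial, then $E(f,\Sigma_n^{\sigma,d})_X\to0$ for every $f\in X$; see \cite{LLPS}. Almira, Lopez-de-Teruel, Romero-L\'opez and Voigtlaender \cite{ALRV} showed that no rate can be attached to this convergence. Their main theorem says that if $d\ge2$ and $K$ has nonempty interior, then for each null sequence $\{\eps_n\}$ there is $f\in X$ with
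\begin{equation}\label{eq:old}
 E(f,\Sigma_n^{\sigma,d})_X\ge E(f,R_n^d)_X\ge\eps_n\qquad\text{for all }n\in\N.
\end{equation}
They deduce it from an abstract theorem of Almira and Oikhberg \cite{AO} and from Maiorov's estimates for Sobolev classes \cite{M}. Geuchen, Salanevich, Schavemaker and Voigtlaender \cite{GSSV} have since closed a gap in \cite{M} and extended these estimates to the sets $R_n^{d,\ell}$ of sums of $n$ functions of $\ell<d$ linear forms. For particular activation functions, Goebbels \cite{G} constructed functions which show that error bounds in terms of moduli of smoothness cannot be improved from $O$ to $o$.

These results leave open which sequences actually are the errors of some function. For polynomials, the answer is Bernstein's theorem \cite{B}: all nonincreasing null sequences are. For nonlinear methods the problem is more delicate. Pekarskii \cite{Pe} and Starovoitov \cite{S} realized all strictly decreasing null sequences for uniform rational approximation, in the complex and the trigonometric setting respectively. Borodin and Kopeck\'a \cite{BK} call a dictionary in a Hilbert space \emph{universal} if every strictly decreasing null sequence is a sequence of best $n$-term errors. They constructed such a dictionary, but found that the commonly used dictionaries they examined, including that of rational approximation in $H^2$, are not universal.

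Here we study Bernstein's problem for ridge functions. In Section~\ref{sec:uniform} we show that if $K$ has positive measure and $1\le\ell<d$, then for \emph{every} nonincreasing null sequence there is $f\in C(K)$ with
\[
 E(f,R_n^{d,\ell})_{C(K)}=\eps_n\qquad\text{for all }n\in\N_0
\]
(Theorem~\ref{thm:uniform}). The same holds in $L^q(K)$ if $\{\eps_n^q\}$ is strictly convex (Theorem~\ref{thm:convex}).

In Section~\ref{sec:Lq} we remove the convexity assumption for $\ell=1$ and for a class of sets $K$ which contains all ellipsoids, boxes and simplices, as well as all planar compact sets with nonempty interior and boundary of measure zero. For these sets and $1<q<\infty$, a nonincreasing null sequence has the form $\{E(f,R_n^d)_{L^q(K)}\}_{n\in\N_0}$ \emph{if and only if}
\[
 \eps_{n+1}<\eps_n\qquad\text{whenever }\eps_n>0
\]
(Theorem~\ref{thm:Lq}). In particular, the normalized ridge functions form a universal dictionary in $L^2(K)$. In terms of networks, the functions provided by these three theorems for $\ell=1$ satisfy
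\[
 \min_{\sigma\in C(\R)}E(f,\Sigma_n^{\sigma,d})_X=\eps_n\qquad\text{for all }n\in\N_0.
\]

The minimizing activation function that we use is artificial. In Section~\ref{sec:fixed} we therefore fix $\sigma$, for instance ReLU, $\tanh$, softplus or GELU. For all $K$ and $X$ as in \eqref{eq:old} and every nonincreasing null sequence, we find $f\in X$ which satisfies \eqref{eq:old} together with
\[
 E(f,\Sigma_{4Mn}^{\sigma,d})_X\le C\,\eps_n\qquad\text{for all }n\in\N_0,
\]
where $C$ depends only on $X$, and $M\le3$ in the examples just listed (Theorem~\ref{thm:fixed}).

The proofs do not depend on \cite{AO}, \cite{M} or \cite{GSSV}. They use two known devices. Alternating sums over the vertices of a parallelepiped annihilate sums of ridge functions; see Braess and Pinkus \cite{BP} and \cite{Pi}. Coalescing directions produce polynomial factors, an effect studied by Oskolkov \cite{O}. The key new step, in Section~\ref{sec:Lq}, is the construction of a function in the closure of $R_{m+1}^d$ whose $L^q$-distance from $R_m^d$ is almost its whole norm.

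\section{Prescribed errors on arbitrary sets of positive measure}\label{sec:uniform}

Throughout, $d\ge2$, $|A|$ is the Lebesgue measure of a set $A$, and $K\subset\R^d$ is compact with $|K|>0$. We put $q=\infty$ if $X=C(K)$, and $q'$ is the exponent conjugate to $q$. All functions are real valued.

Fix $1\le\ell<d$. Let $\G$ be the compact space of $\ell$-dimensional subspaces of $\R^d$, with the metric $\varrho(V,W)=\|P_V-P_W\|$, where $P_V$ is the orthogonal projection onto $V$. Set $R_0^{d,\ell}=\{0\}$ and
\[
 R_n^{d,\ell}=\bigg\{\sum_{i=1}^n g_i\circ P_{W_i}\colon W_i\in\G,\ g_i\in L^1_{\mathrm{loc}}(W_i)\bigg\},\qquad R_n^d=R_n^{d,1}.
\]
We call the $W_i$ the \emph{directions} of such a sum. The set of those sums for which $\varrho(W_i,V)\ge\rho$ for all $i$ is denoted by $R_n(V,\rho)$. In \cite{ALRV} the profiles $g_i$ lie in $L^2_{\mathrm{loc}}$. This makes no difference to our results, since all upper bounds will be obtained with continuous profiles.

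We begin by placing infinitely many slabs with different directions so that they do not meet in $K$. Call $z\in K$ \emph{essential} if each neighborhood of $z$ meets $K$ in a set of positive measure. Almost every point of $K$ is essential, so there is a sequence of essential points with strictly monotone first coordinates.

\begin{lemma}\label{lem:slabs}
Let $\{z_k\}_{k\in\N_0}$ be such a sequence. There are $V_k\in\G$, unit vectors $a_k\in V_k$ and numbers $h_k,\rho_k>0$ such that, with $T_k=\{x\colon|a_k\cdot(x-z_k)|<h_k\}$,
\begin{itemize}
\item[(i)] the sets $K\cap T_k$ are pairwise disjoint and have positive measure;
\item[(ii)] each $W\in\G$ satisfies $\varrho(W,V_k)<\rho_k$ for at most one $k$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $h_k$ so that the intervals with centers $e_1\cdot z_k$ and radii $2h_k$ are disjoint. Let $\theta_k\in(0,1)$ decrease strictly to $0$, with $\theta_k\diam K<h_k$, and put
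\[
 a_k=(\cos\theta_k)e_1+(\sin\theta_k)e_d,\qquad V_k=\operatorname{span}\{a_k,e_2,\dots,e_\ell\}.
\]
If $x\in K\cap T_k$, then $|e_1\cdot(x-z_k)|<2h_k$, which gives (i). The numbers $\rho_k=\frac12\inf_{j\ne k}\varrho(V_j,V_k)$ are positive and satisfy (ii).
\end{proof}

The image of Lebesgue measure on $K$ under a nonzero linear form has no atoms. Hence an open slab that meets $K$ in positive measure contains infinitely many disjoint open slabs with the same property. We use this repeatedly.

\begin{lemma}\label{lem:block}
Let $V\in\G$, let $a\in V$ be a unit vector, and let $T=\{x\colon a\cdot x\in J\}$, where $J$ is an open interval and $|K\cap T|>0$. Let $m\in\N_0$, $\rho>0$ and $\delta\in(0,1)$. There is a continuous function $u$ on $\R^d$ which depends only on $P_Vx$, vanishes outside $T$, has $\|u\|_X=1$, and satisfies the following for all $g\in R_m(V,\rho)$:
\begin{itemize}
\item[(a)] if $q=\infty$, then $|u|\le1$ on $\R^d$ and $\|u-g\|_{L^\infty(K\cap T)}\ge1$;
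\item[(b)] if $q<\infty$, then $\|u-g\|^q_{L^q(K\cap T)}\ge1-\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose an integer $N\ge\ell$ and $\gamma\in(0,\frac14)$ with
\begin{equation}\label{eq:Ngamma}
 \big(1-m(\ell-1)/N\big)(1-4\gamma)\ge1-\delta .
\end{equation}
Take unit vectors $\xi_1,\dots,\xi_N\in V$, any $\ell$ of which span $V$. (For $\ell=1$ one can take $N=1$ and $\xi_1=a$.) A subspace $W\in\G\setminus\{V\}$ cannot contain $\ell$ of them. By compactness, there is thus $\tau>0$ such that each $W$ with $\varrho(W,V)\ge\rho$ satisfies $\dist(\xi_j,W)<\tau$ for at most $\ell-1$ indices $j$.

Choose disjoint open intervals $J_1,\dots,J_N\subset J$ with $\mu_j:=|\{x\in K\colon a\cdot x\in J_j\}|>0$. Choose continuous $\chi_j\colon\R\to[0,1]$, supported in $J_j$, such that $F_j=\{x\in K\colon\chi_j(a\cdot x)=1\}$ has measure at least $(1-\gamma)\mu_j$. The function $\omega(t)=\max\{-1,\min\{1,2\cos\pi t\}\}$ satisfies $\omega(t+1)=-\omega(t)$, and $|\omega|=1$ on two thirds of each period. Define
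\[
 u_j(x)=\chi_j(a\cdot x)\,\omega(\lambda\,\xi_j\cdot x).
\]
Dilates of a bounded periodic function converge weak-$*$ to its mean, and translations are continuous in $L^1$. We can therefore fix $\lambda$ so large that, for all $j$,
\begin{equation}\label{eq:lambda}
 \big|\{x\in F_j\colon|u_j(x)|=1\}\big|\ge\frac{\mu_j}2,\qquad
 \sup_{\|v\|\le m/(\lambda\tau)}|F_j\setminus(F_j-v)|\le2^{-m}\gamma\mu_j .
\end{equation}

Let $g\in R_m(V,\rho)$ have directions $W_1,\dots,W_m$. All but at most $m(\ell-1)<N$ indices $j$ satisfy $\dist(\xi_j,W_i)\ge\tau$ for every $i$. For such a $j$ there are $v_i\perp W_i$ with $\xi_j\cdot v_i=1/\lambda$ and $\|v_i\|\le1/(\lambda\tau)$. For $S\subset\{1,\dots,m\}$ put $v_S=\sum_{i\in S}v_i$, and let $F_j'=\bigcap_S(F_j-v_S)$. Then $|F_j'|\ge(1-2\gamma)\mu_j$ by \eqref{eq:lambda}.

The $i$-th summand of $g$ is invariant under translation by $v_i$, so $\sum_S(-1)^{\#S}g(x+v_S)=0$. For $x\in F_j'$ we have $u_j(x+v_S)=(-1)^{\#S}u_j(x)$, and therefore
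\[
 u_j(x)=2^{-m}\sum_S(-1)^{\#S}(u_j-g)(x+v_S).
\]
The same applies to every multiple of $g$, so Minkowski's inequality gives
\begin{equation}\label{eq:brick}
 \|u_j\|_{L^q(F_j')}\le\|u_j-cg\|_{L^q(F_j)}\qquad\text{for all }c\in\R.
\end{equation}
Since $2\gamma<\frac12$, we have $|u_j|=1$ on a subset of $F_j'$ of positive measure. Thus $u=\sum_ju_j$ satisfies (a). If $q<\infty$, then \eqref{eq:lambda} yields
\[
 \|u_j\|_{L^q(F_j')}^q\ge\|u_j\|_X^q-2\gamma\mu_j\ge(1-4\gamma)\|u_j\|_X^q .
\]
By \eqref{eq:Ngamma} and \eqref{eq:brick}, the function $u=N^{-1/q}\sum_ju_j/\|u_j\|_X$ then satisfies (b).
\end{proof}

These two lemmas suffice for the uniform norm.

\begin{theorem}\label{thm:uniform}
Let $1\le\ell<d$ and let $K\subset\R^d$ be compact with $|K|>0$. For a real sequence $\{\eps_n\}_{n\in\N_0}$, there is $f\in C(K)$ with
\[
 E(f,R_n^{d,\ell})_{C(K)}=\eps_n\qquad\text{for all }n\in\N_0
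\]
if and only if the sequence is nonincreasing and tends to zero.
\end{theorem}

\begin{proof}
The condition is necessary, because the sets $R_n^{d,\ell}$ increase and every polynomial is a finite sum of ridge functions.

For the converse, apply Lemma~\ref{lem:slabs}. Inside $T_k$, choose disjoint open slabs $T_{k,m}$, $m\ge k$, each meeting $K$ in positive measure. Let $u_{k,m}$ be given by Lemma~\ref{lem:block}(a) for $V_k$, $T_{k,m}$, $m$ and $\rho_k$, and define
\[
 f=\sum_{m=0}^\infty\eps_m\sum_{k=0}^m u_{k,m}.
\]
The sets $K\cap T_{k,m}$ are pairwise disjoint and $\eps_m\to0$, so the series converges uniformly on $K$. Likewise, $G_k=\sum_{m\ge k}\eps_mu_{k,m}$ converges uniformly on $\R^d$ to a continuous function of $P_{V_k}x$. The difference $f-\sum_{k<n}G_k$ only contains terms with $m\ge k\ge n$. Hence $E(f,R_n^{d,\ell})_{C(K)}\le\eps_n$.

Now let $g\in R_n^{d,\ell}\cap C(K)$. By Lemma~\ref{lem:slabs}(ii), one of the $n+1$ indices $k\in\{0,\dots,n\}$ satisfies $g\in R_n(V_k,\rho_k)$. On $K\cap T_{k,n}$ we have $f=\eps_nu_{k,n}$, so $\|f-g\|_{C(K)}\ge\eps_n$.
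\end{proof}

In $L^q$, Lemma~\ref{lem:block} loses a factor $1-\delta$. We remove this loss using Schauder's theorem, by which a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. For a sequence $x$, let $(\Delta x)_n=x_n-x_{n+1}$.

\begin{lemma}\label{lem:fixed}
Let $1\le q<\infty$ and $r\in\{1,2\}$, and put $c_{n,m}=(m+1-n)^{r-1}$ for $m\ge n\ge0$. Suppose that for every sequence $\{\delta_m\}\subset(0,1)$ there are disjointly supported $U_m\in X=L^q(K)$ with $\|U_m\|_X^q=c_{0,m}$ and the following property: whenever $b_m\ge0$ and $\sum_mc_{0,m}b_m<\infty$, the function $f_b=\sum_mb_m^{1/q}U_m$ satisfies
\begin{equation}\label{eq:sandwich}
 \sum_{m\ge n}(1-\delta_m)c_{n,m}b_m\le E(f_b,R_n^{d,\ell})_X^q\le\sum_{m\ge n}c_{n,m}b_m\qquad\text{for all }n\in\N_0.
\end{equation}
Let $\{\eps_n\}$ be a nonincreasing null sequence with $(\Delta^r\eps^q)_n>0$ whenever $\eps_n>0$. Then one of the functions $f_b$ satisfies $E(f_b,R_n^{d,\ell})_X=\eps_n$ for all $n\in\N_0$.
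\end{lemma}

\begin{proof}
Write $L_n(b)$ for the right-hand side of \eqref{eq:sandwich}, so that $\Delta^rL(b)=b$. Put $b^*=\Delta^r\eps^q\ge0$. Telescoping $r$ times gives $L_n(b^*)=\eps_n^q$. If $b_m^*>0$, then $\eps_m>0$, and so $b_j^*>0$ for all $j\le m$. We may therefore choose $\delta_m\in(0,1)$ with
\[
 (m+1)\,\delta_m\,b_m^*\le2^{-m-5}\min_{j\le m}b_j^*\qquad\text{for all }m\in\N_0.
\]
Fix the corresponding $U_m$. The set $Q=\prod_m[\frac12b_m^*,\frac32b_m^*]$ is compact and convex in the space of summable sequences, and convergence in $Q$ is coordinatewise convergence. By dominated convergence, $b\mapsto f_b\in X$ and $b\mapsto L_n(b)$ are continuous on $Q$. Hence so is
\[
 D_n(b)=L_n(b)-E(f_b,R_n^{d,\ell})_X^q .
\]
For $b\in Q$ and $j\ge n$, \eqref{eq:sandwich} gives
\[
 0\le D_j(b)\le\tfrac32\sum_{m\ge n}(m+1)\delta_mb_m^*\le\tfrac18b_n^*.
\]
Thus $|(\Delta^rD(b))_n|\le\frac12b_n^*$, and $b\mapsto b^*+\Delta^rD(b)$ maps $Q$ continuously into itself. At a fixed point $b$, the null sequence $L(b)-D(b)-\eps^q$ is annihilated by $\Delta^r$, so it is zero.
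\end{proof}

\begin{theorem}\label{thm:convex}
Let $1\le\ell<d$ and $1\le q<\infty$, and let $K\subset\R^d$ be compact with $|K|>0$. Let $\{\eps_n\}_{n\in\N_0}$ be a nonincreasing null sequence such that $\eps_n^q-2\eps_{n+1}^q+\eps_{n+2}^q>0$ whenever $\eps_n>0$. Then there is $f\in L^q(K)$ with
\[
 E(f,R_n^{d,\ell})_{L^q(K)}=\eps_n\qquad\text{for all }n\in\N_0.
\]
\end{theorem}

\begin{proof}
We verify \eqref{eq:sandwich} with $r=2$. Take $T_{k,m}$ as in the proof of Theorem~\ref{thm:uniform}, let $u_{k,m}$ come from Lemma~\ref{lem:block}(b) with $\delta=\delta_m$, and put $U_m=\sum_{k\le m}u_{k,m}$. Any finite collection of terms of $f_b$ with $k<n$ adds up to an element of $R_n^{d,\ell}$. The terms with $k\ge n$ contribute $\sum_{m\ge n}(m+1-n)b_m$ to $\|f_b\|_X^q$. This gives the upper bound.

If $g\in R_n^{d,\ell}$ and $m\ge n$, then $g\in R_m(V_k,\rho_k)$ for at least $m+1-n$ indices $k\le m$. For each of them, $\int_{K\cap T_{k,m}}|f_b-g|^q\ge(1-\delta_m)b_m$. Summing over $k$ and $m$ gives the lower bound.
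\end{proof}

\section{All error sequences in $L^q$}\label{sec:Lq}

From now on $\ell=1$. In this section $1\le q<\infty$, and we write points of $\R^d$ as $(s,y)$ with $s\in\R$ and $y=(t,z)\in\R\times\R^{d-2}$. For $A\subset\R^d$, let $A_s=\{y\colon(s,y)\in A\}$. The interior of $K$ is denoted by $\Omega$.

We call a level $s$ \emph{regular} if the following conditions hold:
\begin{itemize}
\item[(R1)] $\Omega_s\neq\varnothing$, and $K_s\setminus\Omega_s$ is a null set in $\R^{d-1}$.
\item[(R2)] For each polynomial $p(y)$, the conditional expectation $\bar p(t)$ of $p$ given $t$, under the uniform distribution on $\Omega_s$, is a polynomial of degree at most $\deg p$.
\end{itemize}
We call $K$ \emph{admissible} if it has infinitely many regular levels in some affine coordinate system. An affine change of variables preserves $R_n^d$ and multiplies all $L^q$-norms by one constant, so we always work in such coordinates.

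\begin{remark}\label{rem:examples}
If $\Omega\ne\varnothing$ and $|\partial K|=0$, then (R1) holds for infinitely many $s$, by Fubini's theorem. Such a set $K$ is admissible in each of the following cases.

\emph{(i)} $d=2$. Here (R2) is trivial.

\emph{(ii)} $K$ is a Cartesian product with a factor of dimension one or two, for example a box. We use $t$, respectively $(s,t)$, as coordinates on that factor. Then the conditional expectation of $z^\alpha$ does not depend on $t$.

\emph{(iii)} $K$ is an ellipsoid. For the unit ball, the conditional expectation of $z^\alpha$ is $c_\alpha(1-s^2-t^2)^{|\alpha|/2}$, and $c_\alpha=0$ if $|\alpha|$ is odd.

\emph{(iv)} $K$ is a simplex. For the standard simplex, it is $c_\alpha(1-s-t)^{|\alpha|}$.
\end{remark}

The functions $U_m$ will now be polynomials of degree $m$ in $t$ whose coefficients oscillate in $s$. The upper bound then comes from the following known effect of coalescing directions (cf.\ \cite{O}).

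\begin{lemma}\label{lem:collapse}
If $h_0,\dots,h_{n-1}\in C^\infty(\R)$, then $\sum_{i<n}h_i(s)t^i$ is a uniform limit on $K$ of elements of $R_n^d$ with smooth profiles.
\end{lemma}

\begin{proof}
Choose $H_i$ with $H_i^{(i)}=h_i$. As $\tau\to0$,
\[
 \tau^{-i}\sum_{j=0}^i(-1)^{i-j}\binom ij H_i(s+j\tau t)\longrightarrow h_i(s)t^i
\]
uniformly on $K$. The sum over $i<n$ involves only the $n$ linear forms $s+j\tau t$ with $0\le j<n$.
\end{proof}

We also need a partial converse. The slices $U_s$ in it need not be connected.

\begin{lemma}\label{lem:limit}
Let $U\subset\R^d$ be open, $m\in\N$ and $N=m(m-1)/2$. Let
\[
 g_\nu(s,y)=\sum_{i=1}^mh_{\nu,i}(s+\tau_{\nu,i}\cdot y),
\]
where $h_{\nu,i}\in C^\infty(\R)$ and $\tau_{\nu,i}\to0$ as $\nu\to\infty$. Suppose that $g_\nu\to G$ locally uniformly on $U$, together with all derivatives. Then, for each $s$, the function $\partial_s^NG(s,\cdot)$ agrees on all of $U_s$ with one polynomial of degree less than $m$.
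\end{lemma}

\begin{proof}
First let $d=2$. After merging summands and adding zero summands, we may assume that $\tau_{\nu,1},\dots,\tau_{\nu,m}$ are distinct. Fix $s$ and distinct $y_0,\dots,y_m\in U_s$. For $g\in C^\infty(U)$ and $\tau$ in a small cube around $0\in\R^m$, put
\[
 \Lambda_g(\tau)=\sum_\pi\sgn(\pi)\,g\Big(s+\sum_{i=1}^m\tau_iy_{\pi(i)},\ y_{\pi(0)}\Big),
\]
where $\pi$ runs through the permutations of $\{0,\dots,m\}$. This vanishes whenever two coordinates of $\tau$ coincide. Also $\Lambda_{g_\nu}(\tau_{\nu,1},\dots,\tau_{\nu,m})=0$, because at this point the argument of $h_{\nu,i}$ does not change when $\pi(0)$ and $\pi(i)$ are exchanged.

Consider the tensor product divided difference of $\Lambda_{g_\nu}$ that uses the nodes $\tau_{\nu,1},\dots,\tau_{\nu,i}$ in the $i$-th variable. It is a linear combination of the values $\Lambda_{g_\nu}(\tau_{\nu,j_1},\dots,\tau_{\nu,j_m})$ with $j_i\le i$. Either two of the $j_i$ coincide or $j_i=i$ for all $i$, so all these values are zero. Letting $\nu\to\infty$ in the Hermite--Genocchi integral formula for divided differences, we obtain
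\[
 0=\partial_{\tau_2}\partial_{\tau_3}^2\cdots\partial_{\tau_m}^{m-1}\Lambda_G(0)
  =\sum_\pi\sgn(\pi)\,\partial_s^NG(s,y_{\pi(0)})\prod_{i=1}^my_{\pi(i)}^{i-1}.
\]
The last sum is the determinant with rows $\big(\partial_s^NG(s,y_j),1,y_j,\dots,y_j^{m-1}\big)$, $0\le j\le m$. As the points $y_j$ were arbitrary, the claim follows.

For $d>2$, apply the planar case on $\R\times L$, where $L$ is any line in $\R^{d-1}$. It shows that $\partial_s^NG(s,\cdot)$ agrees on $U_s\cap L$ with one polynomial of degree less than $m$. On a ball $B\subset U_s$, all its directional derivatives of order $m$ thus vanish, so it equals a polynomial $p$ of degree less than $m$ there. Every point of $U_s$ lies on a line through the center of $B$, so it equals $p$ throughout $U_s$.
\end{proof}

If $a=(a_1,a')\in\R\times\R^{d-1}$ is a unit vector, we call $\|a'\|$ the \emph{tilt} of the direction $\R a$. The next lemma gives a function that resists approximation from $R_m^d$ unless some tilt falls into a certain interval.

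\begin{lemma}\label{lem:scale}
Let $I$ be an open interval containing a regular level $s_0$, and put $T=I\times\R^{d-1}$. Let $m\in\N$ and $\rho,\delta\in(0,1)$. There are $\eta\in(0,\rho)$, $h\in C_c^\infty(I)$ and a polynomial $P$ of degree $m$ such that $u(s,y)=h(s)P(t)$ satisfies $\|u\|_{L^q(K)}=1$ and
\[
 \|u-g\|_{L^q(K\cap T)}\ge1-\delta
\]
for every $g\in R_m^d$ none of whose directions has its tilt in $(\eta,\rho)$.
\end{lemma}

\begin{proof}
Fix $\gamma\in(0,1)$ with $(1-\gamma)^3>(1-\delta/2)(1+\gamma)$, and put $S=\Omega_{s_0}$.

\smallskip\noindent\textbf{Step 1 (one slice):}
Take a monic polynomial in $t$ of degree $m$ with least norm in $L^q(S)$, and divide it by this norm to obtain $P$. If $p(y)$ has degree less than $m$, then Jensen's inequality and (R2) give $\|P-p\|_{L^q(S)}\ge\|P-\bar p\|_{L^q(S)}\ge1$. By the Hahn--Banach theorem, some $w_0\in L^{q'}(S)$ of norm one annihilates all such $p$ and has $\int Pw_0=1$.

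Truncation and mollification give functions in $C_c^\infty(S)$ of $L^{q'}$-norm at most one which converge to $w_0$ in $L^1(S)$. Their moments of order less than $m$ tend to zero. We remove these moments using a fixed finite family in $C_c^\infty(S)$ biorthogonal to the corresponding monomials, and rescale by a factor tending to one. This yields $w\in C_c^\infty(S)$ with
\begin{equation}\label{eq:w}
 \|w\|_{L^{q'}}\le1,\qquad\int Pw\ge1-\gamma,\qquad\int pw=0\quad\text{if }\deg p<m .
\end{equation}
Since $K$ is compact, $K_s$ lies in any given neighborhood of $K_{s_0}$ once $s$ is close to $s_0$. Using (R1), we may thus shrink $I$ so that $I\times\supp w\subset\Omega$ and $\|P\|_{L^q(K_s)}\le1+\gamma$ for $s\in I$. Shrinking $I$ only strengthens the claim.

\smallskip\noindent\textbf{Step 2 (choice of $u$):}
Take $\chi\in C_c^\infty(I)$ with $0\le\chi\le1$ and $\int\chi^2\ge(1-\gamma)|I|$. Take a smooth periodic function $\omega$ of mean zero such that $|\omega|\le1$ and $\omega^2$ has mean at least $1-\gamma$. For $k\in\N_0$, let $\omega_k$ be periodic with $\omega_k^{(k)}=\omega$. Put
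\[
 u_\lambda=\chi(s)\omega(\lambda s)P(t),\qquad\varphi_\lambda=\chi(s)\omega(\lambda s)w(y).
\]
Then $\|u_\lambda\|_{L^q(K)}\le(1+\gamma)|I|^{1/q}$ and $\|\varphi_\lambda\|_{L^{q'}}\le|I|^{1/q'}$, while
\[
 \liminf_{\lambda\to\infty}\int u_\lambda\varphi_\lambda\ge(1-\gamma)^3|I| .
\]
Let $N=m(m-1)/2$. For $0\le j\le m$ and $\beta_1,\dots,\beta_j\in\R^{d-1}$ of norm at most $1/\rho$, consider
\[
 D_\beta=\prod_{i=1}^j(\partial_s+\beta_i\cdot\nabla_y),\qquad
 \Phi_j=\lambda^{-N-j}\chi(s)\,\omega_{N+j}(\lambda s)\,w(y).
\]
By the Leibniz rule, $\varphi_\beta:=\partial_s^ND_\beta\Phi_j=\varphi_\lambda+O(1/\lambda)$, uniformly in $(s,y)$, $j$ and $\beta$. All these functions are supported in the compact subset $\supp\chi\times\supp w$ of $U:=\Omega\cap T$. By the choice of $\gamma$, we can fix $\lambda$ so large that $u=u_\lambda/\|u_\lambda\|_{L^q(K)}$ satisfies
\begin{equation}\label{eq:norming}
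 \int u\,\varphi_\beta\ge(1-\delta/2)\|\varphi_\beta\|_{L^{q'}}>0\qquad\text{for all such }j\text{ and }\beta.
\end{equation}

\smallskip\noindent\textbf{Step 3 (choice of $\eta$):}
Suppose that no $\eta$ works. Then there are $g_\nu\in R_m^d$ with $\|u-g_\nu\|_{L^q(K\cap T)}<1-\delta$, each of whose tilts is either at most $\rho/(2\nu)$ or at least $\rho$. A ridge function whose direction $(a_1,a')$ has tilt at least $\rho$ is annihilated, as a distribution, by $\partial_s+\beta\cdot\nabla_y$ with $\beta=-a_1a'/\|a'\|^2$, and $\|\beta\|\le1/\rho$.

Passing to a subsequence, we may assume that the number $j$ of directions with tilt at least $\rho$ is constant, and that the associated tuples $\beta^\nu$ converge to a tuple $\beta$. Since the $g_\nu$ are bounded in $L^1(U)$, we may also assume that they converge weak-$*$ to a finite signed measure $G$ on $U$.

Let $\zeta_\kappa$ be a standard mollifier supported in the ball of radius $\kappa$, and let $U^\kappa=\{x\colon\dist(x,\R^d\setminus U)>\kappa\}$. Each function $\zeta_\kappa*D_{\beta^\nu}g_\nu$ is a sum of at most $m$ smooth ridge functions, and their tilts tend to zero as $\nu\to\infty$. On $U^\kappa$ these functions converge to $\zeta_\kappa*D_\beta G$, locally uniformly with all derivatives. By Lemma~\ref{lem:limit}, $\zeta_\kappa*\partial_s^ND_\beta G$ is a polynomial in $y$ of degree less than $m$ on each slice of $U^\kappa$. For small $\kappa$ we have $\supp\Phi_j\subset U^\kappa$, so \eqref{eq:w} gives
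\[
 \int(\zeta_\kappa*\partial_s^ND_\beta G)\,\Phi_j=0 .
\]
Letting $\kappa\to0$ yields $\int\varphi_\beta\,dG=0$. Therefore
\[
 \int u\,\varphi_\beta=\lim_{\nu\to\infty}\int(u-g_\nu)\varphi_\beta\le(1-\delta)\|\varphi_\beta\|_{L^{q'}},
\]
which contradicts \eqref{eq:norming}.
\end{proof}

We now use many disjoint intervals $(\eta,\rho)$ at once. The tilts of an element of $R_m^d$ can meet only $m$ of them, and this leads to the characterization announced in the introduction.

\begin{theorem}\label{thm:Lq}
Let $d\ge2$, let $K\subset\R^d$ be an admissible compact set, and let $1\le q<\infty$. For a real sequence $\{\eps_n\}_{n\in\N_0}$, consider the following statements:
\begin{itemize}
\item[(a)] The sequence is nonincreasing, tends to zero, and satisfies $\eps_{n+1}<\eps_n$ whenever $\eps_n>0$.
\item[(b)] There is $f\in L^q(K)$ with $E(f,R_n^d)_{L^q(K)}=\eps_n$ for all $n\in\N_0$.
\end{itemize}
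Then (a) implies (b). If $q>1$, the two statements are equivalent.
\end{theorem}

\begin{proof}
\emph{(a) $\Rightarrow$ (b).} It suffices to verify the hypothesis of Lemma~\ref{lem:fixed} with $r=1$. Let $\{\delta_m\}\subset(0,1)$ be given. There is a strictly monotone sequence of regular levels, and we enclose them in pairwise disjoint open intervals. Each interval will be used at most once. Let $U_0$ be a smooth function of $s$, supported in the first interval, with $\|U_0\|_{L^q(K)}=1$.

For $m\ge1$, choose $M\in\N$ and $\delta\in(0,1)$ with $(1-m/M)(1-\delta)^q\ge1-\delta_m$, and take $M$ unused intervals $I_1,\dots,I_M$. Starting with $\eta_0=\frac12$, apply Lemma~\ref{lem:scale} successively on $I_i$ with $\rho=\eta_{i-1}$. This gives functions $u_i$ and numbers $\eta_i\in(0,\eta_{i-1})$. Put
\[
 U_m=M^{-1/q}\sum_{i=1}^Mu_i,\qquad B_m=K\cap\bigcup_{i=1}^M(I_i\times\R^{d-1}).
\]
Then $\|U_m\|_{L^q(K)}=1$. If $g\in R_m^d$, at least $M-m$ of the disjoint intervals $(\eta_i,\eta_{i-1})$ contain no tilt of $g$. Hence
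\begin{equation}\label{eq:Um}
 \|U_m-g\|_{L^q(B_m)}^q\ge\frac{M-m}M(1-\delta)^q\ge1-\delta_m\qquad\text{for all }g\in R_m^d .
\end{equation}
The bound $1-\delta_m$ also holds for $m=0$, with $B_0$ the part of $K$ over the first interval.

The sets $B_m$ are disjoint, $f_b=b_m^{1/q}U_m$ on $B_m$, and $R_n^d\subset R_m^d$ for $m\ge n$. Thus \eqref{eq:Um} gives the lower bound in \eqref{eq:sandwich}. The function $\sum_{m<n}b_m^{1/q}U_m$ is a polynomial in $t$ of degree less than $n$ whose coefficients are smooth functions of $s$. Thus Lemma~\ref{lem:collapse} gives the upper bound.

\medskip
\emph{(b) $\Rightarrow$ (a) for $q>1$.} We use a standard argument from greedy approximation (cf.\ \cite[Chapter~6]{T}). Only the strict decrease needs proof. Suppose that $\eps_n=\eps_{n+1}>0$, and take $g_\nu\in R_n^d\cap L^q(K)$ with $\|f-g_\nu\|\to\eps_n$. Let $\phi_\nu$ be the functional of norm one with $\phi_\nu(f-g_\nu)=\|f-g_\nu\|$. Since $L^q$ is uniformly smooth, every bounded sequence $\{h_\nu\}$ satisfies
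\[
 \|f-g_\nu-\theta h_\nu\|\le\|f-g_\nu\|-\theta\,\phi_\nu(h_\nu)+o(|\theta|)\qquad\text{as }\theta\to0,
\]
uniformly in $\nu$. If $g_\nu+\theta h_\nu\in R_{n+1}^d$ for all $\theta\in\R$, the left-hand side is at least $\eps_n$, and it follows that $\phi_\nu(h_\nu)\to0$.

Taking $h_\nu=g_\nu$ gives $\phi_\nu(g_\nu)\to0$. Taking $h_\nu=h$, a fixed continuous ridge function, gives $\phi_\nu(h)\to0$. Such functions span a dense subspace, so $\phi_\nu(f)\to0$. Hence $\|f-g_\nu\|=\phi_\nu(f)-\phi_\nu(g_\nu)\to0$, a contradiction.
\end{proof}

\begin{remark}
Two questions remain open here: whether (a) implies (b) for every compact set of positive measure, and which sequences that are not strictly decreasing occur for $q=1$.
\end{remark}

\begin{remark}\label{rem:networks}
The results so far transfer to networks by an idea of Maiorov and Pinkus \cite{MP}. Enumerate the polynomials with rational coefficients as $p_1,p_2,\dots$, and choose $\sigma_*\in C^\infty(\R)$ with $\sigma_*(3j+t)=p_j(t)$ for $|t|\le1$. A single unit with activation $\sigma_*$ approximates any continuous ridge function uniformly on $K$. For $\ell=1$, the function in Theorem~\ref{thm:uniform} therefore satisfies
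\[
 E(f,\Sigma_n^{\sigma,d})_X\ge E(f,\Sigma_n^{\sigma_*,d})_X=\eps_n\qquad\text{for all }n\in\N_0\text{ and }\sigma\in C(\R).
\]
Such a function also exists under the hypotheses of Theorem~\ref{thm:convex} or Theorem~\ref{thm:Lq}(a). Indeed, we proved the upper bound in \eqref{eq:sandwich} with continuous profiles. So \eqref{eq:sandwich} holds with $\Sigma_n^{\sigma_*,d}$ in place of $R_n^d$, and the proof of Lemma~\ref{lem:fixed} applies unchanged.
\end{remark}

\section{Two-sided bounds for networks with a fixed activation function}\label{sec:fixed}

We say that $\sigma\in C(\R)$ has \emph{order} $M$ if $\Sigma_M^{\sigma,1}$ contains a nonzero integrable function $\psi$ that vanishes at infinity. A bounded, monotone, nonconstant $\sigma$ has order $2$, with $\psi(t)=\sigma(t+1)-\sigma(t)$. Second differences show that ReLU, softplus and GELU have order $3$. Higher differences show that nonpolynomial continuous splines with finitely many pieces, and nonpolynomial rational functions without real poles, have finite order.

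In this section $K$ contains a ball $B_{3r}(x_0)$, and $1\le q\le\infty$. We normalize $\|\psi\|_{L^q(\R)}=1$. If $q=\infty$, we also write $\|\cdot\|_X$ for the supremum norm of a bounded function on $K$. The following lemma takes the place of Lemma~\ref{lem:block}.

\begin{lemma}\label{lem:spike}
There are $c_1,C_1>0$, depending only on $K$ and $q$, with the following property. Let $\sigma$ have order $M$, let $z\in B_r(x_0)$, let $a$ be a unit vector, and let $h,\rho,\gamma>0$ and $m\in\N$. Put $T=\{x\colon|a\cdot(x-z)|<h\}$. Then there is a ridge function $u\in\Sigma_M^{\sigma,d}$ with $\|u\|_X\le C_1$, $\|u-u\mathbf 1_T\|_X\le\gamma$ and
\[
 \|u-g\|_{L^q(K\cap T)}\ge c_1\qquad\text{for all }g\in R_m(\R a,\rho).
\]
\end{lemma}

\begin{proof}
Use orthonormal coordinates $(s,y)$ centered at $z$, with $s=a\cdot(x-z)$, and put $u=\lambda^{1/q}\psi(\lambda s)$. The first two estimates hold with $C_1=(2\diam K)^{(d-1)/q}$ once $\lambda$ is large.

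Choose $\theta_0\in C_c^\infty(\R)$ with $\|\theta_0\|_{L^{q'}}\le1$ and $\int\psi\theta_0>\frac12$. Subtracting a distant translate of $\theta_0$, we get $\theta_1$ with $\|\theta_1\|_{L^{q'}}\le2$, $\int\theta_1=0$ and $\int\psi\theta_1>\frac12$. Take $\kappa_j\in C_c^\infty(\R)$ with $\int t^i\kappa_j(t)\,dt=\delta_{ij}$ for $0\le i,j<m$, and put
\[
 \theta=\theta_1-\sum_{j=1}^{m-1}\Big(\int t^j\theta_1(t)\,dt\Big)L^{-j-1}\kappa_j(\cdot/L).
\]
The moments of $\theta$ of order less than $m$ vanish, so $\theta=\Theta^{(m)}$ with $\Theta\in C_c^\infty(\R)$. The sum tends to zero in $L^{q'}$ as $L\to\infty$. We fix $L$ such that $\|\theta\|_{L^{q'}}\le3$ and $\int\psi\theta\ge\frac12$.

Fix a smooth function $w(y)$ with integral one and support in $\{\|y\|<r\}$, depending only on $r$ and $d$. As in the proof of Lemma~\ref{lem:scale}, each $g\in R_m(\R a,\rho)$ is annihilated by an operator $D_\beta=\prod_{i=1}^m(\partial_s+\beta_i\cdot\nabla_y)$ with $\|\beta_i\|\le1/\rho$. Hence $\int g\varphi=0$ for
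\[
 \varphi=D_\beta\big[\lambda^{1/q'-m}\,\Theta(\lambda s)w(y)\big].
\]
For large $\lambda$, this function is supported in $K\cap T$. It differs from $\lambda^{1/q'}\theta(\lambda s)w(y)$ by $O(1/\lambda)$ in $L^{q'}$, uniformly in $\beta$. Therefore
\[
 \tfrac12-O(1/\lambda)\le\int(u-g)\varphi\le\|u-g\|_{L^q(K\cap T)}\big(3\|w\|_{L^{q'}}+O(1/\lambda)\big),
\]
and $c_1=1/(8\|w\|_{L^{q'}})$ works for large $\lambda$.
\end{proof}

Our last theorem adds a matching upper bound to \eqref{eq:old}.

\begin{theorem}\label{thm:fixed}
Let $d\ge2$, let $K\subset\R^d$ be compact with nonempty interior, and let $X=C(K)$ or $X=L^q(K)$ with $1\le q<\infty$. There is $C=C(K,q)$ such that, for each $\sigma$ of order $M$ and each nonincreasing null sequence $\{\eps_n\}_{n\in\N_0}$, some $f\in X$ satisfies
\[
 E(f,\Sigma_n^{\sigma,d})_X\ge E(f,R_n^d)_X\ge\eps_n
 \quad\text{and}\quad
 E(f,\Sigma_{4Mn}^{\sigma,d})_X\le C\eps_n
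\]
for all $n\in\N_0$.
\end{theorem}

\begin{proof}
We may assume that $\eps_0>0$. If $q=\infty$, put $A_k=\alpha_k=\eps_{\lfloor k/3\rfloor}$. If $q<\infty$, define $\alpha_k,A_k\ge0$ by
\[
 \alpha_k^q=\sum_{m\ge\lfloor k/4\rfloor}\frac{\eps_m^q-\eps_{m+1}^q}{m+1},\qquad
 A_k^q=\sum_{j\ge k}\alpha_j^q=\sum_{m\ge0}\frac{(4m+4-k)_+}{m+1}(\eps_m^q-\eps_{m+1}^q).
\]
In both cases $\{\alpha_k\}$ is nonincreasing, $A_{3n}\ge\eps_n$ and $A_{4n}\le4\eps_n$. Choose $\gamma_k>0$ with $\alpha_k\gamma_k\le2^{-k-2}c_1\min\{\eps_j\colon j\le k,\ \eps_j>0\}$.

Apply Lemma~\ref{lem:slabs} with points $z_k\in B_r(x_0)$. Let $u_k$ be given by Lemma~\ref{lem:spike} for $z_k,a_k,h_k,\rho_k,\gamma_k$ and $m=2k+1$, and put
\[
 f_n=\sum_{k\ge n}\alpha_ku_k,\qquad\widetilde f_n=\sum_{k\ge n}\alpha_ku_k\mathbf 1_{T_k}.
\]
The terms of the second series have disjoint supports in $K$, and $\sum_k\alpha_k\gamma_k<\infty$. Hence both series converge in norm, $f_n\in X$ and $\|\widetilde f_n\|_X\le C_1A_n$. Moreover,
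\begin{equation}\label{eq:tails}
 \|f_j-\widetilde f_j\|_X\le\tfrac12c_1\eps_n\qquad\text{if }j\ge n\text{ and }\eps_n>0 .
\end{equation}

Since $f_0-f_{4n}\in\Sigma_{4Mn}^{\sigma,d}$, we get
\[
 E(f_0,\Sigma_{4Mn}^{\sigma,d})_X\le\|f_{4n}\|_X\le(4C_1+c_1/2)\,\eps_n .
\]
This also holds if $\eps_n=0$, since then $A_{4n}=0$ and $f_{4n}=0$.

For the lower bound, let $\eps_n>0$ and $g\in R_n^d\cap X$. Then $f_0-g=f_n-g_1$, where $g_1=g-\sum_{k<n}\alpha_ku_k\in R_{2n}^d$. By Lemma~\ref{lem:slabs}(ii), we have $g_1\in R_{2k+1}(V_k,\rho_k)$ for all but at most $2n$ indices $k\ge n$. For these indices, $\|\widetilde f_n-g_1\|_{L^q(K\cap T_k)}\ge c_1\alpha_k$. As $\{\alpha_k\}$ is nonincreasing, it follows that $\|\widetilde f_n-g_1\|_X\ge c_1A_{3n}\ge c_1\eps_n$. By \eqref{eq:tails}, $\|f_0-g\|_X\ge c_1\eps_n/2$. The function $f=2f_0/c_1$ thus has the required properties.
\end{proof}

\begin{remark}
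If $\eps_n>0$ for all $n$ and $\inf_n\eps_{2n}/\eps_n>0$, then Theorem~\ref{thm:fixed} gives
\[
 E(f,\Sigma_n^{\sigma,d})_X\asymp E(f,R_n^d)_X\asymp\eps_n .
\]
In particular, for each activation function of finite order, every power rate and every logarithmic rate is the exact order of approximation of some target function, and no other activation function improves that order.
\end{remark}

\end{document}
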